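# Exact Matches in Dirichlet Process Clustering: At Most Two Large Clusters per Shared Value, and When There Is Only One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian clustering methods often measure the similarity of two subjects by the posterior probability that their latent values coincide exactly. We ask what these probabilities recover when the number of subjects grows and the noise does not vanish. We consider a univariate Dirichlet process location mixture of normals with known variance, fixed concentration, and a center measure with a positive Lipschitz density on a bounded interval. The true mixing distribution may be any distribution supported in the interior of that interval. We show that each of its atoms is asymptotically carried by at most two atoms of a posterior draw, one on either side of the true value. Posterior match probabilities therefore lie, asymptotically, between one half of their oracle values and the oracle values. We then give a necessary and sufficient condition for a single atom to suffice, and hence for consistency of the posterior similarity matrix. The condition holds at an atom if the remaining mass within distance $t$ of it is $o(t^2)$, and $O(t^2)$ is not enough.

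**Keywords:** Dirichlet process prior, posterior similarity matrix, orthogonal polynomials, functional data.

## 1 Introduction

Every cluster analysis rests on a notion of similarity. A discrete prior supplies a natural one: two subjects are similar if their latent values are probably equal. Suarez and Ghosal (2016) built a method for functional data on this idea. They gave each wavelet coefficient its own Dirichlet process prior, and scored a pair of curves by the posterior expected fraction of coefficients that match exactly. Their theory keeps the number of curves fixed and lets the noise vanish. It leaves open what is learned about exact matches by collecting more curves.

Convergence of the mixing distribution in Wasserstein distance (Nguyen, 2013) does not answer this question. An atom can be replaced by a thousand nearby atoms at almost no cost in that distance or in likelihood, and almost all of its matches are then lost. Match probabilities depend on the finer weak atomic topology of Ethier and Kurtz (1994), and weak convergence bounds them only from above. Ghosal, Roy, and Tang (2008) met a similar one-sidedness for the proportion of true null hypotheses.

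Most results on posterior clusters assume a finite true mixture. Rousseau and Mengersen (2011) described when overfitted finite mixtures empty their extra components. Miller and Harrison (2013) and Ascolani et al. (2023) studied the number of clusters under Dirichlet process priors. The closest work is Ascolani (2026), who showed that each component of a finite true mixture is matched by exactly one posterior atom, and raised the extension to infinite mixtures. For countable mixtures, Nguyen et al. (2026) showed that the fitted mass near an isolated atom has the right total and a small spread. This does not limit the number of fitted atoms that share the mass.

In this paper, we treat normal mixtures with known variance and a smooth center measure on a bounded interval, and we allow any true distribution supported inside that interval. It may have a continuous part, and its atoms need not be separated. A shared value is never divided among more than two clusters of non-negligible size (Theorem 1). An explicit condition on the orthogonal polynomials of the truth decides whether one cluster suffices (Theorem 2). We also find the critical order of crowding near an atom (Theorem 3). The proofs write the posterior draw as the spectral measure of a random Jacobi matrix, whose first rows are fixed by the data and whose other rows behave as under the prior.

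## 2 The Model

Consider one wavelet coefficient of $N$ curves, scaled so that the known noise variance is one:
$$Y_i=\beta_i+\epsilon_i,\qquad \epsilon_i\overset{\text{iid}}{\sim}N(0,1),\qquad i=1,\dots,N.$$
The true coefficients $\beta_i$ are drawn independently from a distribution $P$, independently of the noise. Atoms of $P$ are features shared by a positive fraction of the population. We assume that the support of $P$ lies in the interior of $I=[-B,B]$.

Let $\phi$ be the standard normal density. For a finite signed measure $\mu$, put $f_\mu(y)=\int\phi(y-\theta)\,d\mu(\theta)$.

## 3 Prior Distributions

The prior is
$$\beta_1,\dots,\beta_N\mid G\overset{\text{iid}}{\sim}G,\qquad G\sim \mathrm{DP}(M,H).$$
Here $M>0$ is fixed, and $H$ is a distribution on $I$ with a positive Lipschitz density $H'$. These assumptions and those of Section 2 hold throughout. They include the prior of Suarez and Ghosal (2016) at a level with no point mass at zero, once its normal center measure is truncated to $I$.

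We write $G=\Gamma/\Gamma(I)$, where $\Gamma$ is a gamma process with shape measure $MH$. The posterior is denoted by $\Pi_N$.

## 4 The Similarity Matrix and Clustering

Under a mixing distribution $G$, the probability that two subjects observed at $y$ and $y'$ match exactly is
$$T_G(y,y')=\sum_\theta G\{\theta\}^2\,\frac{\phi(y-\theta)\phi(y'-\theta)}{f_G(y)f_G(y')}.$$
For $i\ne i'$, the posterior similarity matrix has entries
$$\widehat T(i,i')=\Pi_N(\beta_i=\beta_{i'})=\int T_G(Y_i,Y_{i'})\,d\Pi_N(G).$$
Its natural target is $T_P(Y_i,Y_{i'})$, the value reported by an oracle who knows $P$.

With known variance, the posterior mean of the index of Suarez and Ghosal is the average of $\widehat T$ over finitely many coefficients. The bounds below pass to this average, with the average of the coefficientwise oracles as the target.

## 5 Interpretation of Prior Characteristics

We describe the prior through orthogonal polynomials; see Szegő (1975) for the standard facts. For a finite measure $\nu$ on $I$, let $\pi_j$ be the monic orthogonal polynomials, $h_j=\int\pi_j^2d\nu$, and $p_j=\pi_j/\sqrt{h_j}$. Then
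$$\pi_{j+1}=(\theta-b_{j+1})\pi_j-a_j^2\pi_{j-1},\qquad a_j^2=h_j/h_{j-1}.$$
The Jacobi matrix $J$ has diagonal $(b_j)$ and off-diagonal $(a_j)$, and its spectral measure at the first coordinate is $\nu/\nu(I)$.

Let $J_m$ be the upper left $m\times m$ block. The moments $\mathbf c=(c_0,\dots,c_{2m})$ of $\nu$ are equivalent to $(h_0,J_m,a_m)$. The remaining information is the *tail* $\nu^{[m]}$, the spectral probability measure of $J$ with its first $m$ rows and columns deleted.

**Proposition 1.** *There are a function $V$ of bounded variation on $I$, Lipschitz on compact subsets of the interior, and constants $Z_m$ with $Z_{m+1}\asymp Z_m$, for which the following hold. Put*
$$\varrho_m(\mathbf c)=Z_m\,e^{-\operatorname{tr}V(J_m)}\,h_m^{M-1}\prod_{j<m}h_j^{-2}.$$

1. *For the gamma process $\Gamma$, the joint law of $(\mathbf c,\Gamma^{[m]})$ is at most $C\varrho_m(\mathbf c)\,d\mathbf c\otimes \mathrm{DP}(M,H)$.*
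2. *Fix $\varepsilon>0$. The density of $\mathbf c$ is at least $c_\varepsilon\varrho_m(\mathbf c)$ on the moment vectors of measures on $[-B+\varepsilon,B-\varepsilon]$ with mass at most $1/\varepsilon$.*

*The positive constants $C$ and $c_\varepsilon$ do not depend on $m$.*

For the special center measures arising from classical beta ensembles, Nakano, Trinh, and Trinh (2026) represented the Dirichlet process exactly by a random Jacobi matrix. Proposition 1 uses the same high-temperature limit with a general potential. Its proof is in Appendix A.

## 6 Convergence Results

Say that an atom $x$ of $P$ is *recovered* if, for every $\varepsilon>0$,
$$\Pi_N\big(G\{y\}\ge P\{x\}-\varepsilon\text{ for some } y \text{ with }|y-x|<\varepsilon\big)\xrightarrow{p}1 .$$
If $P$ has finite support, every atom is recovered (Ascolani, 2026, Corollary 1). We therefore assume from now on that $P$ has infinite support. The theorems are proved in Appendix A.

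**Theorem 1.** *For every atom $x$ of $P$ and every $\varepsilon>0$,*
$$\Pi_N\big(G\{y_-\}+G\{y_+\}\ge P\{x\}-\varepsilon\text{ for some }x-\varepsilon<y_-\le x<y_+<x+\varepsilon\big)\xrightarrow{p}1 .$$

For the next result, let $p_j$ and $a_j$ be those of $P$, and define
$$\chi_m(x)^2=\frac{p_m(x)^2+a_m^2\,p_{m-1}(x)^2}{p_m'(x)^2+a_m^2\,p_{m-1}'(x)^2}\ \sum_{j=0}^m p_j'(x)^2 .$$

**Theorem 2.** *An atom $x$ of $P$ is recovered if and only if $\chi_m(x)\to0$ as $m\to\infty$.*

In particular, recovery does not depend on the choice of $M$ or $H$ within our class.

**Theorem 3.** *Let $x$ be an atom of $P$.*

1. *If $P(0<|\theta-x|\le t)=o(t^2)$ as $t\to0$, then $x$ is recovered.*
2. *Suppose $P$ is the sum of finitely many atoms and a measure with a positive Lipschitz density on a compact interval. If $x$ is not an endpoint of that interval, then $x$ is recovered.*

*The first condition is sharp: some $P$ with $P(0<|\theta|\le t)\le3t^2$ for all $t$ has an atom at zero that is not recovered.*

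**Corollary 1.** *For every pair $i\ne i'$,*
$$\tfrac12T_P(Y_i,Y_{i'})-o_P(1)\le \widehat T(i,i')\le T_P(Y_i,Y_{i'})+o_P(1).$$
*Moreover, $\widehat T(i,i')-T_P(Y_i,Y_{i'})\xrightarrow{p}0$ if and only if $\chi_m(x)\to0$ at every atom $x$ of $P$.*

*Proof.* A posterior draw $G$ converges weakly to $P$ in probability (Lemma 3). So $f_G\to f_P$, and the atoms of $G$ are uniformly small away from the large atoms of $P$. By Theorem 1, the measure $\sum G\{\theta\}^2\delta_\theta$ differs weakly by $o_P(1)$ from $\sum_x\vartheta_xP\{x\}^2\delta_x$, with random $\vartheta_x\in[1/2,1]$. Also $\vartheta_x\to1$ in probability exactly when $x$ is recovered. Since $0\le T_G\le1$, we may take posterior expectations and apply Theorem 2. □

By exchangeability, these conclusions hold for all but a vanishing fraction of the entries of the similarity matrix.

## 7 Applications

Part 1 of Theorem 3 covers every isolated atom, whatever the rest of $P$ may be. Part 2 covers shared values that lie within a continuous population of individual values.

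Part 1 also covers atoms that are dense in an interval. Let $P=\sum w_j\delta_{\theta_j}$ with $\sum\sqrt{w_j}<\infty$. Suppose the $\theta_j$ are drawn independently of each other and of the weights, from a bounded density supported inside $I$. Given the weights and $\theta_i$,
$$\mathrm E\min\{1,w_j/(\theta_j-\theta_i)^2\}\le C\sqrt{w_j}\qquad(j\ne i).$$
Hence $\sum_{j\ne i}w_j/(\theta_j-\theta_i)^2<\infty$ for all $i$ almost surely, which implies the $o(t^2)$ condition. The similarity matrix is thus consistent for almost every such $P$. This includes Pitman–Yor draws with discount below $1/2$.

## 8 Discussion

Exact matching is a discontinuous feature of the mixing distribution. Even so, under our assumptions the Dirichlet process asymptotically retains at least half of the oracle match probability. Whether it retains all of it is a property of the truth, which changing the fixed concentration cannot alter.

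Our proofs do not cover an unknown variance, an unbounded center measure, or the point mass at zero that Suarez and Ghosal use at fine resolution levels. The number two comes from the ordering of the real line, and we do not know what replaces it in higher dimensions.

## Appendix A: Proofs

Constants $C,c>0$ never depend on $N$ or $m$. Stochastic orders refer to the joint law of the data and a posterior draw, and $X\asymp_PY$ means that $X/Y$ and $Y/X$ are $O_P(1)$.

For a measure $\nu$, put $K_m(y,\theta)=\sum_{j<m}p_j(y)p_j(\theta)$ and $\lambda_m(y)=1/K_m(y,y)$. The Christoffel–Darboux formula is
$$(\theta-y)K_m(y,\theta)=\{\pi_m(\theta)\pi_{m-1}(y)-\pi_{m-1}(\theta)\pi_m(y)\}/h_{m-1}.\tag{1}$$
We use two extremal properties.

- The minimum of $\int R^2d\nu$ over monic $R$ of degree $j$ is $h_j$.
- Its minimum over $R$ of degree below $m$ with $R(y)=1$ is $\lambda_m(y)$. The minimizer is $\ell_y=\lambda_m(y)K_m(y,\cdot)$, whose zeros are real and simple. Also $\lambda_m(y)\downarrow\nu\{y\}$.

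### A.1 The prior

*Proof of Proposition 1.* Let $U_H(\theta)=\int\log|\theta-y|\,dH(y)$ and $V=-\log H'+2MU_H$. The derivative of $V$ is integrable, and bounded away from the endpoints.

Let $\nu_{D',D}$ be a random probability measure with $D'$ atoms. Its weights are symmetric Dirichlet with parameter $M/D$. Independently, its locations have density proportional to
$$\prod_{i<j}|\theta_i-\theta_j|^{2M/D}\prod_i e^{-V(\theta_i)}\quad\text{on }I^{D'}.$$
Let $D\to\infty$ with $D-D'$ fixed. Relative to $H^{\otimes D'}$, the unnormalized log density is
$$\frac MD\sum_{i\ne j}\log|\theta_i-\theta_j|-2M\sum_iU_H(\theta_i).$$
Its mean under $H^{\otimes D'}$ is $-MD\int U_HdH+O(1)$. It is everywhere at most $-MD\int U_HdH+o(D)$. To see this, bound $\log|u|$ by the conditionally negative definite kernel $\frac12\log(u^2+\varepsilon^2)$, whose $H$-potential tends uniformly to $U_H$ as $\varepsilon\to0$. By Jensen's inequality, the normalized density is at most $e^{o(D)}$.

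By Cramér's bound, averages over the locations of any function with an exponential moment under $H$ converge to its $H$-mean. Write the weights as normalized gamma variables, whose conditional Laplace functional is $\exp\{-(M/D)\sum\log(1+\psi(\theta_i))\}$. It follows that $\nu_{D',D}$ converges in law to $\mathrm{DP}(M,H)$, and that $\int(B-|\theta|)^{-1}d\nu_{D',D}$ is tight.

By the change of variables of Dumitriu and Edelman (2002), the entries $(b_j,a_j^2)$ of the Jacobi matrix of $\nu_{D,D}$ have density proportional to
$$e^{-\operatorname{tr}V(J)}\prod_{j<D}(a_j^2)^{M(1-j/D)-1}\,\mathbb 1\{\operatorname{spec}J\subset I\}.$$
Setting $a_m=0$ is a perturbation of rank two. By interlacing, it changes $\operatorname{tr}V(J)$ by at most twice the total variation of $V$. Up to constant factors, the law of the first $m$ rows and the tail is therefore
$$Z_{m,D}\,e^{-\operatorname{tr}V(J_m)}\prod_{j\le m}(a_j^2)^{M(1-j/D)-1}db_j\,da_j^2\ \otimes\ \operatorname{law}(\nu_{D-m,D}),\tag{2}$$
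restricted to $\operatorname{spec}J\subset I$.

Suppose $\operatorname{spec}J_m\subset[-B+\varepsilon,B-\varepsilon]$. By Schur complements, the restriction holds whenever $a_m^2\int(B-|\theta|)^{-1}d\nu_{D-m,D}\le\varepsilon$. This has probability at least $1/2$ if $a_m$ is below a constant depending on $\varepsilon$. Adding a row changes $\operatorname{tr}V$ by $O(1)$. Comparing (2) for $m$ and $m+1$ on such sets gives $Z_{m+1,D}\asymp Z_{m,D}$, where $Z_{0,D}=1$.

Pass to the limit along a subsequence of $D$, multiply by the gamma density of $h_0$, and change variables to $\mathbf c$. The change is triangular, with $\partial c_{2j-1}/\partial b_j=\partial c_{2j}/\partial a_j^2=h_{j-1}$. This proves part 1.

In part 2, some value of $b_{m+1}$ puts $\operatorname{spec}J_{m+1}$ in $[-B+\varepsilon,B-\varepsilon]$. Integrate (2) at level $m+1$ over $b_{m+1}$ within $\varepsilon/2$ of this value and over small $a_{m+1}$. □

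### A.2 The likelihood

Let $\mathcal L(\Gamma)=e^{-N(\Gamma(I)-1)}\prod_if_\Gamma(Y_i)/f_P(Y_i)$. Since $\Gamma(I)$ is independent of $G$ under the prior, reweighting the gamma process by $\mathcal L$ gives $G$ the law $\Pi_N$. We call the reweighted law the posterior of $\Gamma$.

In $\mathcal H=L_2(f_P)$, define
$$A\mu=\sqrt N\,f_\mu/f_P,\qquad \zeta(u)=N^{-1/2}\sum_i\{u(Y_i)-\mathrm Eu(Y_i)\}.$$
Thus $\mathrm E\zeta(u)^2\le\|u\|^2$. Put $R_N=N^{1/20}$.

**Lemma 1.** *Write $\mu=\Gamma-P$. Uniformly over positive measures $\Gamma$ on $I$ with $\|A\mu\|\le R_N$,*
$$\log\mathcal L(\Gamma)=\zeta(A\mu)-\tfrac12\|A\mu\|^2+o_P(1).$$
*With probability tending to one, $\log\mathcal L\le-R_N^2/4$ for all other $\Gamma$.*

*Proof.* Let $u=f_\mu/f_P$, so that $\|u\|\le N^{-0.45}$. With $\mathrm{He}_j$ the Hermite polynomials,
$$u=\sum_j\frac{\mu_j}{j!}\,\frac{\mathrm{He}_j\,\phi}{f_P},\qquad \mu_j=\int\theta^jd\mu=\langle u,\mathrm{He}_j\rangle .$$
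Both $\mathrm{He}_j$ and $\mathrm{He}_j\phi/f_P$ have $L_4(f_P)$-norm at most $C^{j+1}j^{j/2}$. Also $|\mu_j|\le3B^j$. A geometric mean of the two bounds on $\mu_j$, with weights $0.9$ and $0.1$, gives $|\mu_j|\le N^{-0.405}C^{j+1}j^{0.45j}$.

With these coefficient bounds, the $L_4$-norms of the terms of the series sum to $O(N^{-0.405})$. Termwise estimation now gives, uniformly,
$$\zeta(A\mu)=O_P(N^{0.095}),\qquad \sum_i\{u(Y_i)^2-\|u\|^2\}=o_P(1),\qquad\sum_i|u(Y_i)|^3=o_P(1).$$
The expansion follows, and $\log\mathcal L\le-R_N^2/4$ on $\|A\mu\|=R_N$ with probability tending to one. The bound extends outward because $\log\mathcal L$ is concave and vanishes at $P$. □

We next locate the last moment that the data determine. The function $\mathcal M=f_P/\phi$ has a Lipschitz logarithm. Put
$$\omega_l=\frac1{2\pi}\int_0^{2\pi}\log\mathcal M(2\sqrt l\cos\varphi)\,d\varphi,\qquad \sigma_l=l^{-l/2-1/4}e^{(l-\omega_l)/2},\qquad s_l=\sqrt N\sigma_l\,h_{\lfloor l/2\rfloor},$$
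where $h_j$ refers to $P$. Then $\sigma_{l-1}\asymp\sqrt l\,\sigma_l$ and $s_{l-1}\ge c\sqrt l\,s_l$.

Call a sequence of pairs $(N,n)$ with $N\to\infty$ *admissible* if $s_{n-1}\to\infty$ and $s_n=O(1)$. Necessarily $n\to\infty$ and $n=O(\log N)$. Every sequence $N\to\infty$ has an admissible subsequence. Indeed, let $n_1$ be the first index with $s_{n_1}\le1$. Along a subsequence, either $s_{n_1-1}\to\infty$ and we take $n=n_1$, or $s_{n_1-1}$ is bounded and we take $n=n_1-1$.

Fix an admissible sequence, and put $r=\sqrt n$ and $m=\lfloor n/2\rfloor$. Let $\hat\omega_k$ be the Fourier coefficients of $\log\mathcal M(2r\cos\varphi)$, and define
$$q(z)=\exp\Big\{-\sum_{k\ge1}\hat\omega_k(z/r)^k\Big\},\qquad |z|\le r .$$
On $|z|=r$ we have $|q(z)|^2\mathcal M(2\operatorname{Re}z)=e^{\omega_n}$. Since $|\hat\omega_k|\le Cr$, the functions $q,1/q,q',q''$ are uniformly bounded on $I$, where $q>0$.

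Moving the origin to another point of $I$ changes $q$ continuously and changes $\omega_n$ by $O(1)$. By the intermediate value theorem, we may choose the origin so that the zeros of the $m$th orthogonal polynomial of $qP$ sum to zero. We do so. Statements about weak convergence will refer to the original coordinates.

Write $\tilde P=qP$ and $\tilde\Gamma=q\Gamma$. Quantities belonging to $\tilde P$ carry a tilde, and those belonging to $\tilde\Gamma$ carry a superscript $\Gamma$. Set
$$\Lambda_l=\sqrt N\sigma_nr^{n-l},\qquad S_l=\Lambda_l\tilde h_{\lfloor l/2\rfloor},\qquad \Omega(\theta)=\tilde\pi_m(\theta)^2\,\theta^{n-2m}.$$
Since $\tilde h_j\asymp h_j$, we have $S_{n-1}\to\infty$, $S_n=O(1)$ and $S_{l-1}\ge crS_l$.

If $Q$ is monic of degree $j\le n$, with zeros in $I$ that sum to $\varsigma$, expanding the logarithm gives
$$|Q(z)|=|z|^j\exp\{O_\varepsilon(1+|\varsigma|/r)\},\qquad |z|\ge\varepsilon r.\tag{3}$$
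Finally, let $\kappa_l(\mu)=\int\theta^lq\,d\mu$ for $l<n$, and $\kappa_l(\mu)=\int\Omega\,\theta^{l-n}q\,d\mu$ for $l\ge n$.

**Lemma 2.** *There are vectors $e_l$ $(l\ge0)$, $u_l$ $(l<n)$ and $u_*$ in $\mathcal H$ such that:*

1. *$A\mu=\sum_l\kappa_l(\mu)e_l$, and $\|e_l\|\le C\Lambda_l$;*
2. *$\langle u_l,e_k\rangle=\mathbb 1\{k=l\}$ for $k,l<n$, and $\|u_l\|\le C^{n-l}/\Lambda_l$;*
3. *$\langle u_*,A\mu\rangle=\int g_*\tilde\pi_m^2\,q\,d\mu$, where $1/2\le g_*\le2$ on $I$, and $\|u_*\|\le C/\Lambda_n$.*

*Proof.* Put $\hat u(z)=\int u(y)\phi(y-z)\,dy$, so that $\langle u,A\mu\rangle=\sqrt N\int\hat u\,d\mu$. The isometry of Bargmann (1961), applied at each $\theta$, gives
$$\|u\|^2=\frac1\pi\iint|\hat u(z)|^2e^{-|z-\theta|^2}d^2z\,dP(\theta)\asymp\int_{\mathbb C}|\hat u(z)|^2e^{-|z|^2}\mathcal M(2\operatorname{Re}z)\,d^2z.\tag{4}$$
Every entire function that is real on $\mathbb R$ and has finite norm (4) is such a $\hat u$.

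By subharmonicity, $|\hat u(z)|^2e^{-|z|^2}$ is at most a constant times its integral over the unit disc about $z$. Integrating this around $|z|=r$ yields
$$\|\hat u/q\|_r\le C\sigma_nr^n\|u\|,\tag{5}$$
where $\|\cdot\|_r$ is the root mean square on that circle.

Write $\hat u/q=R_u+\Omega\, W_u$, with $R_u$ a polynomial of degree below $n$ and $W_u$ analytic. On the circle, $W_u$ is the part of $\hat u/(q\Omega)$ with nonnegative frequencies. So (3) and (5) give $\|W_u\|_r\le C\sigma_n\|u\|$ and $\|R_u\|_r\le C\sigma_nr^n\|u\|$. Let the $e_l$ represent the Taylor coefficients of $\sqrt NR_u$, followed by those of $\sqrt NW_u$. This proves part 1.

Let $Q_n$ be the monic orthogonal polynomial of degree $n$ for the weight $\phi/\mathcal M$, with squared norm $\eta_n$. Restrict the integral defining $\eta_n$ to $y=2r\cos\varphi$ and apply Jensen's inequality. The mean of $\log|Q_n(2r\cos\varphi)|$ is at least $n\log r$, so
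$$\eta_n\ge c\,r^{2n+1}e^{-n-\omega_n}.$$
By Stirling's formula, $u^\circ=n!\,Q_n/(\eta_n\mathcal M)$ has norm $n!/\sqrt{\eta_n}\le C/\sigma_n$. By orthogonality, $\hat u^\circ=z^ng(z)$ with $g$ entire and $g(0)=1$.

Put $g_*=g/q$. By (5), $\|g_*\|_r\le C$. Hence $|g_*-1|\le1/2$ on $|z|\le2\varepsilon r$, for a small fixed $\varepsilon<1/(2e)$.

Suppose a polynomial $R$ of degree at most $n$ satisfies $|R(z)|\le|z|^n$ on $|z|=2\varepsilon r$. Then $gR$ has norm (4) at most $C/\sigma_n$. Indeed, the maximum principle gives $|gR|\le|\hat u^\circ|$ outside this circle, and $|gR|\le e^{Cr}(2\varepsilon r)^n\le C/\sigma_n$ inside it. Taking $\hat u_*=g\tilde\pi_m^2/\sqrt N$ and using (3) proves part 3.

For part 2, take $\hat u_l=gR/\sqrt N$, where $R$ is the Hermite interpolant of $z^l/g_*$ at the zeros of $\Omega$. Then $\sqrt NR_{u_l}=z^l$, which is the stated duality. For $|z|>\varepsilon r$,
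$$R(z)=\frac{\Omega(z)}{2\pi i}\oint_{|w|=\varepsilon r}\frac{w^l\,dw}{g_*(w)\Omega(w)(z-w)} .$$
So $|R(z)|\le C(\varepsilon r)^{l-n}|z|^n$ on $|z|=2\varepsilon r$, and the norm bound follows. □

### A.3 The posterior

Let $h^*=\min(\tilde h_{m-1},1/\Lambda_n)$ if $n$ is even, and $h^*=\tilde h_m$ if $n$ is odd. In both cases,
$$c\,\tilde h_m\le h^*\le C\tilde h_{m-1},\qquad \Lambda_{n-1}h^*\to\infty.\tag{6}$$

**Lemma 3.** *Along an admissible sequence, a posterior draw has the following properties.*

1. *It converges weakly to $P$ in probability. For some $\rho\asymp r$ and $\gamma=O_P(1)$, all polynomials $Q$ of degree below $n$ satisfy*
$$\Big|\int Q\,d(\tilde\Gamma-\tilde P)\Big|\le\frac{\gamma}{\Lambda_n\rho^{n}}\max_{|z|=\rho}|Q(z)|.\tag{7}$$
*Also $\operatorname{tr}J_m^\Gamma=o_P(1)$, and $\int R^2d\tilde\Gamma=(1+o_P(1))\int R^2d\tilde P$ uniformly over $R$ of degree below $m$.*
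2. *$h_m^\Gamma\asymp_Ph^*$.*
3. *Suppose the sets $\mathcal A_N$ satisfy $\sup_{\mathbf c}\mathrm{DP}(M,H)\{\nu:(\mathbf c,\nu)\in\mathcal A_N\}\to0$. Then the probability that $(\mathbf c^\Gamma,\tilde\Gamma^{[m]})\in\mathcal A_N$ tends to zero.*

*Proof.* Under the prior, the law of $\tilde\Gamma$ has density
$$\exp\Big\{\int(1-1/q)\,d\Gamma-M\int\log q\,dH\Big\}$$
relative to that of $\Gamma$ (Tsilevich, Vershik, and Yor, 2001). So Proposition 1 applies to $\tilde\Gamma$ on sets of bounded mass. Write $\mu=\Gamma-P$.

*Step 1: deterministic bounds.* Let $X(v)$ be a weighted average of $|\langle v,u\rangle|/\|u\|$ over $u\in\{u_*,u_0,\dots,u_{n-1}\}$. Give $u_l$ the weight $2^{l-n-1}$ and $u_*$ the rest.

Suppose $X(A\mu)\le2\gamma$, where $\gamma\ge1$. Part 3 of Lemma 2 and $S_n=O(1)$ give $\int\tilde\pi_m^2d\tilde\Gamma\le C\gamma/\Lambda_n$. By positivity this bounds $\kappa_l$ for $l\ge n$, and part 2 of that lemma then bounds the other $\kappa_l$:
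$$|\kappa_l|\le\gamma C_1^{l-n+1}/\Lambda_n\quad(l\ge n),\qquad|\kappa_l|\le\gamma C_1^{n-l}/\Lambda_l\quad(l<n).\tag{8}$$
By Cauchy's estimates, the second bound implies (7) with $\rho=r/(2C_1)$.

Fix $2\le d\le n$. Consider the matrices
$$E=\Big(\int\tilde p_i\tilde p_j\,q\,d\mu\Big)_{i,j\le(d-1)/2},\qquad E'=\Big(\int\theta\,\tilde p_i\tilde p_j\,q\,d\mu\Big)_{i,j<\lfloor d/2\rfloor}.$$
The zeros of $\tilde\pi_j$ sum to $O(m-j)$. By (3) and (7), an entry whose polynomial has degree $k<d$ is at most $\gamma C^{n-d+1}(C/r)^{d-1-k}/S_{d-1}$ in absolute value. The absolute values of all entries therefore sum to at most
$$\epsilon=\gamma C^{n-d+1}/S_{d-1}.$$
Suppose $\epsilon\to0$. For $j\le(d-1)/2$, the ratios $h_j^\Gamma/\tilde h_j$ and their partial products tend to one, since these products are the leading minors of $\mathrm{Id}+E$. For $j=\lfloor d/2\rfloor$, the matrix $J_j^\Gamma$ is orthogonally equivalent to
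$$(\mathrm{Id}+E)^{-1/2}(\tilde J_j+E')(\mathrm{Id}+E)^{-1/2},$$
with $E$ cut to size $j$. This is within $O(\epsilon)$ of $\tilde J_j$ in trace norm. Hence $\operatorname{tr}J_j$ and $\operatorname{tr}V(J_j)$ change by $O(\epsilon)$.

*Step 2: upper bound.* Let $\mathcal E_d$ be the span of $e_0,\dots,e_{d-1}$, and let $\zeta_d\in\mathcal E_d$ represent $\zeta$ on $\mathcal E_d$. Put
$$\mathrm{Vol}_d=\int_{\mathbb R^d}e^{-\|\sum_{l<d}\kappa_le_l\|^2/2}d\kappa,\qquad\Theta=\frac{Z_me^{-\operatorname{tr}V(\tilde J_m)}(h^*)^M}{\prod_{l<n}\tilde h_{\lfloor l/2\rfloor}},\qquad\Delta_N=\Theta\,\mathrm{Vol}_n\,e^{\|\zeta_n\|^2/2}.$$
For $\gamma=1,2,4,\dots$ up to $1+R_N$, consider the shell
$$\{\gamma\le1+X(A\mu)<2\gamma,\ \|A\mu\|\le R_N\}.$$
Let $d=d(\gamma)$ be the largest $d\le n$ with $S_{d-1}\ge\gamma^4$. Since $S_1\ge c\sqrt N$, we have $d\ge2$. If $d<n$, then $\gamma^4>S_d\ge(cr)^{n-1-d}S_{n-1}$. So for each fixed $C$ and all large $N$, we have $C^{n-d}\le\gamma^{0.1}$ on every shell. In particular, $\epsilon\to0$ uniformly over the shells.

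On the shell, $h^\Gamma_{\lfloor d/2\rfloor}\le C\gamma^4h^*$. For $d=n$, this follows from Step 1 and $h_m^\Gamma\le Ch_{m-1}^\Gamma$. For $d<n$, it follows from (6) and
$$h^\Gamma_{\lfloor d/2\rfloor}\le\int\tilde\pi_{\lfloor d/2\rfloor}^2d\tilde\Gamma\le C\gamma^4/\Lambda_d .$$
Apply Proposition 1 at level $\lfloor d/2\rfloor$, integrating out $h^\Gamma_{d/2}$ if $d$ is even. The prior restricted to the shell gives $(\kappa_l)_{l<d}$ a density at most
$$C^{n-d+1}\gamma^{4M}\,\Theta\prod_{d\le l<n}\tilde h_{\lfloor l/2\rfloor}.\tag{9}$$
Now $\mathrm{Vol}_d\le \mathrm{Vol}_n\prod_{d\le l<n}\|e_l\|$, and $S_l<\gamma^4$ for these $l$. So the product of (9) and $\mathrm{Vol}_d$ is at most $\Theta\,\mathrm{Vol}_n\,e^{C\log^2(2\gamma)}$.

Write $A\mu=w+v$, where $w=\sum_{l<d}\kappa_le_l$. By (8), $v$ lies in a deterministic sum of centered segments $\mathcal B_\gamma$, of total length at most $C\gamma^{1.1}$. Let $v^\perp$ be the part of $v$ orthogonal to $\mathcal E_d$, and let $y=A\mu-\zeta_d$. Then
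$$\zeta(A\mu)-\tfrac12\|A\mu\|^2=\tfrac12\|\zeta_d\|^2-\tfrac12\|y\|^2+\zeta(v^\perp).\tag{10}$$
Since $\mathrm E|\zeta(u)|\le\|u\|$, the variable
$$\Xi=\sum_\gamma\Big\{\gamma^{-3/2}\sup_{v\in\mathcal B_\gamma}|\zeta(v^\perp)|+\gamma^{-1/2}X(\zeta_{d(\gamma)})\Big\}$$
has bounded expectation. On the shell, $X(y)\ge\gamma':=(\gamma-1-\Xi\sqrt\gamma)_+$. By convexity of the exponential, $e^{-\|y\|^2/2}$ is then at most $2e^{-\gamma'^2/2}$ times a weighted average of the functions $e^{-\|y\pm\gamma'u\|^2/2}$. Here $u$ runs over the unit vectors defining $X$.

We integrate these with the bound on the Wills functional in Vitale (1996). For compact $\mathcal B\subset\mathbb R^d$ and standard normal $\mathsf g$, it states that
$$(2\pi)^{-d/2}\int\sup_{v\in\mathcal B}e^{-|w-v|^2/2}dw\le\exp\Big(\mathrm E\sup_{v\in\mathcal B}\langle \mathsf g,v\rangle\Big).$$
Apply it to the projection of $\mathcal B_\gamma$ on $\mathcal E_d$, and use $\|\zeta_d\|\le\|\zeta_n\|$ and Lemma 1. With probability tending to one, all shells satisfy
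$$\int_{\text{shell}}\mathcal L\,d\Pi\le\Delta_N\exp\{-\gamma'^2/2+(C+\Xi)\gamma^{3/2}\},\tag{11}$$
where $\Pi$ is the prior.

For fixed $\gamma$ we eventually have $d=n$. Intersecting the shell with $\mathcal A_N$ then multiplies (9), and hence (11), by $o(1)$. For even $n$, intersecting it with $\{h_m^\Gamma\le\eta h^*\}$ multiplies them by $\eta^M$.

*Step 3: lower bound.* Take $d=n$ and write $w=\zeta_n+\mathsf g$. Restrict $\mathsf g$ by
$$X(\mathsf g)\le C,\qquad \sup_{v\in\mathcal B_1}|\langle\mathsf g,v\rangle|\le C,\qquad \|\mathsf g\|\le n .$$
This set has standard normal measure at least $1/2$ in $\mathcal E_n$. If $n$ is even, require also $h_m^\Gamma\le\eta h^*$ for a small fixed $\eta$. Since $\kappa_l=\langle u_l,w\rangle$ for $l<n$, inequality (7) holds with $\gamma=C(1+\Xi)$, and $\epsilon=o_P(1)$.

These moment vectors belong to measures on a fixed compact subinterval of the interior of $I$. For even $n$, this holds because $\operatorname{spec}J_m^\Gamma$ is close to $\operatorname{spec}\tilde J_m$ and $a_m^\Gamma$ is small. For odd $n$, choose the next moment so that $E'_{mm}=0$, and compare the matrices of size $m+1$ as in Step 1. Part 2 of Proposition 1 therefore gives $(\kappa_l)_{l<n}$ a density at least $c\Theta$ on our set.

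By (7),
$$\int\tilde\pi_m^2d\tilde\Gamma\le h_m^\Gamma+2\sum_{j<m}\Big(\int\tilde\pi_m\tilde p_j\,q\,d\mu\Big)^2\le h_m^\Gamma+\frac{C\gamma^2}{\Lambda_{2m-1}S_{2m-1}}\le\frac C{\Lambda_n}$$
with probability tending to one. Thus $v\in C\mathcal B_1$. Also $\|A\mu\|\le R_N$, because $\|\zeta_n\|=O_P(\sqrt n)$. By (10),
$$\Delta_N=O_P(1)\int\mathcal L\,d\Pi .$$

The definitions give $\log\Delta_N\ge-C\log^2N$. By Lemma 1, the set $\|A\mu\|>R_N$ is therefore negligible. So every fixed moment of $\Gamma$ converges, which gives weak convergence. Summing (11) gives $X(A\mu)=O_P(1)$. Step 1 then proves part 1, and part 2 for odd $n$. The remaining claims follow from the bound on $h_m^\Gamma$ in Step 2 and the two refinements of (11). □

### A.4 The atoms

For an atom $y$ of $\tilde\Gamma$, put $\tau(y)=1-\tilde\Gamma\{y\}/\lambda_m^\Gamma(y)\in[0,1]$. This is the fraction by which the atom falls short of the largest mass that its moments allow. The next proof uses spectral averaging in the manner of Simon and Wolff (1986) and Howland (1987).

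**Lemma 4.** *Along an admissible sequence, if $U$ is a deterministic interval with length $|U|\to0$, then $\sum_{y\in U}\tilde\Gamma\{y\}\tau(y)=o_P(1)$.*

*Proof.* By part 3 of Lemma 3, it suffices to prove this uniformly in $\mathbf c$ when the tail is $\sum_sw_s\delta_{\theta_s}\sim \mathrm{DP}(M,H)$. We may normalize the total mass.

The Jacobi matrix is unitarily equivalent to $J_m\oplus\operatorname{diag}(\theta_s)$, with entries $a_m\sqrt{w_s}$ joining coordinate $m$ to each tail coordinate $s$. Let $u$ be the unit eigenvector for an eigenvalue $y$. Its first $m$ coordinates are proportional to $p_0(y),\dots,p_{m-1}(y)$. So the mass at $y$ is $u_1^2$, and $\tau(y)=\sum_su_s^2$.

Fix $s$, condition on everything except $\theta_s$, and let $J^\circ$ be the matrix with coordinate $s$ deleted. If $y$ is not one of the countably many eigenvalues of $J^\circ$, the eigenvalue equation gives
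$$u_1=a_m\sqrt{w_s}\,u_s\,\Upsilon(y),\qquad\Upsilon(y)=\lim_{\eta\downarrow0}\big[(y+i\eta-J^\circ)^{-1}\big]_{1m}.$$
The function $\Upsilon$ does not depend on $\theta_s$. It is the boundary value of the Stieltjes transform of a signed measure of variation at most one. Kolmogorov's weak type inequality gives $|\{|\Upsilon|>k\}|\le C/k$.

The spectral averaging formula states that the spectral measure at coordinate $s$, integrated over $\theta_s\in\mathbb R$, is Lebesgue measure. Since $H'$ is bounded,
$$\mathrm E_{\theta_s}\sum_{y\in U}u_1^2u_s^2\le C\int_U\min\{1,a_m^2w_s|\Upsilon(y)|^2\}\,dy\le C\min(|U|,\sqrt{w_s}).$$
Sum over $s$. Since $\mathrm E\sum\sqrt{w_s}<\infty$, dominated convergence completes the proof. □

Fix an atom $x$ with $\alpha=P\{x\}$. Along a further subsequence, $q$ converges uniformly in the original coordinates. Put $\tilde\alpha=\lim\tilde P\{x\}$. By weak convergence, we can choose intervals $U$ centered at $x$, shrinking slowly, such that $\tilde\Gamma-\tilde P$ gives mass $o_P(1)$ to $U$ and to each of the two complementary half-lines. Then $\tilde\Gamma(U)\to\tilde\alpha$, and $G\{y\}/\tilde\Gamma\{y\}\to\alpha/\tilde\alpha$ uniformly over atoms in $U$.

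*Proof of Theorem 1.* It suffices to argue along these subsequences. For each $y$, the Chebyshev–Markov–Stieltjes construction (Szegő, 1975, Section 3.411) gives a polynomial $R$ of degree at most $2m-2$ with
$$\mathbb 1_{(-\infty,y]}\le R\le\mathbb 1_{(-\infty,y)}+(\ell_y^\Gamma)^2\quad\text{on }\mathbb R .$$
Being nonnegative, $R$ is a sum of two squares. Part 1 of Lemma 3 therefore gives, uniformly in $y$,
$$\tilde P(-\infty,y]\le\tilde\Gamma(-\infty,y)+\lambda_m^\Gamma(y)+o_P(1).\tag{12}$$

Let $y>x$ be an atom of $\tilde\Gamma$ in $U$. The left side of (12) is at least $\tilde P(-\infty,x]=\tilde\Gamma(-\infty,\sup U]+o_P(1)$. The right side is $\tilde\Gamma(-\infty,y]+\tau(y)\lambda_m^\Gamma(y)+o_P(1)$. Hence
$$\tilde\Gamma\big(U\cap(y,\infty)\big)\le C\tau(y)+o_P(1).$$
Multiply by $\tilde\Gamma\{y\}$, sum over $y$, and apply Lemma 4:
$$\sum_{x<y<y',\ y'\in U}\tilde\Gamma\{y\}\tilde\Gamma\{y'\}=o_P(1).$$
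Since $\tilde\Gamma$ is discrete, one atom carries all but $o_P(1)$ of the mass of $U\cap(x,\infty)$. The reflected argument applies to $U\cap(-\infty,x]$. □

*Proof of Theorem 2.* Unmarked polynomials now belong to $P$. Put $\delta_m=\{\sum_{j\le m}p_j'(x)^2\}^{-1/2}$ and $\xi_m=\chi_m(x)\delta_m$.

The quantity $1/\delta_m$ is the largest value of $R'(x)$ over polynomials of degree at most $m$ with unit $L_2(P)$-norm. Since $|R(x)|\le\|R\|/\sqrt\alpha$, subtracting $R(x)$ shows that
$$\delta_m^2\asymp\lambda_m^{(2)}:=\min\Big\{\int Q^2(\theta-x)^2dP:\ \deg Q<m,\ Q(x)=1\Big\}\to0.\tag{13}$$
Also $\sum_jp_j(x)^2=1/\alpha$, so $\xi_m^2p_m'(x)^2\le p_m(x)^2+a_m^2p_{m-1}(x)^2\to0$. With $\delta=\delta_{m-1}$, this gives
$$\chi_m(x)^2=\xi_m^2/\delta^2+o(1).\tag{14}$$
We may assume that $U\supset[x-\delta,x+\delta]$.

*Step 1: comparison of $P$ and $\tilde\Gamma$.* For a measure $\nu$ and $t>0$, let
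$$\mathbf w_t^\nu=(\pi_m^\nu,\,t\pi_{m-1}^\nu),\qquad \xi^\nu(t)=|\mathbf w_t^\nu(x)|\,/\,|(\mathbf w_t^\nu)'(x)| .$$
Thus $\xi^P(a_m^2)=\xi_m$. Put $t_N=h^*/\tilde h_{m-1}$. By (6) and Lemma 3, $ca_m^2\le t_N\le C$ and $(a_m^\Gamma)^2\asymp_Pt_N$. We claim that $\xi:=\xi^{\tilde\Gamma}((a_m^\Gamma)^2)$ satisfies
$$1+1/\xi\ \asymp_P\ 1+1/\xi^P(t_N).\tag{15}$$

To compare $P$ with $\tilde P$, we use Korous's identity (Szegő, 1975, Section 7.1):
$$\tilde\pi_j(z)=\pi_j(z)+\int\tilde\pi_j(\theta)K_j(z,\theta)\Big\{1-\frac{q(\theta)}{q(z)}\Big\}dP(\theta).\tag{16}$$
By (1) and the Cauchy–Schwarz inequality, $\tilde\pi_j=O(1)\pi_j+O(a_j^2)\pi_{j-1}$ on $I$, and the derivatives of the coefficients obey the same bounds. Take $j=m$ and $j=m-1$, and use
$$a_{m-1}^2\pi_{m-2}=(z-b_m)\pi_{m-1}-\pi_m.\tag{17}$$
Then $\mathbf w_{t_N}^{\tilde P}$ is $\mathbf w_{t_N}^P$ multiplied by a matrix function that is bounded with bounded derivative. The same holds with $P$ and $\tilde P$ exchanged. So $|\mathbf w|$ and $|\mathbf w|+|\mathbf w'|$ change by bounded factors.

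To compare $\tilde P$ with $\tilde\Gamma$, use
$$\pi_j^\Gamma(z)-\tilde\pi_j(z)=-\int\pi_j^\Gamma(\theta)\tilde K_j(z,\theta)\,d(\tilde\Gamma-\tilde P)(\theta),\qquad j=m-1,\,m .$$
On $|\theta|=\rho$, formulas (1) and (3) give
$$|\pi_j^\Gamma(\theta)|\le C\rho^m,\qquad|\tilde K_j(x,\theta)|\le C\rho^{m-1}|\mathbf w_1^{\tilde P}(x)|/\tilde h_{m-1}.$$
For $j=m-1$, subtract the last term of $\tilde K_m$ to get the second bound. By (7), the difference at $z=x$ is $O_P(|\mathbf w_1^{\tilde P}(x)|/S_{2m-1})$. This is $o_P(|\mathbf w_{t_N}^{\tilde P}(x)|)$, because $t_NS_{2m-1}\to\infty$ by (6). The derivative in $z$ is bounded in the same way, with $|\mathbf w|+|\mathbf w'|$ in place of $|\mathbf w|$. This proves (15).

The function $\xi^P(t)$ is monotone, and it changes by a bounded factor when $t$ does. By (17), $1+1/\xi^P(1)\asymp1+1/\xi_{m-1}$. With (14), we obtain two conclusions.

- **(A)** If $\chi_m(x)\to0$, then $\xi=o_P(\delta)$ along every admissible sequence.
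- **(B)** If $\chi_m(x)\ge c$ along a sequence of $m$, take $n=2m$ and choose $N$ with $s_n\asymp1$. This sequence is admissible and has $t_N\asymp a_m^2$, so $\delta=O_P(\xi)$.

*Step 2: polynomials vary on the scale $\delta$.* This step is a form of the variation of parameters argument of Jitomirskaya and Last (1999). Let $LR=(R-R(x))/(\theta-x)$. For any measure $\nu$ and polynomials $R,Q$,
$$\int(Q\,LR-R\,LQ)\,d\nu=Q(x)\int LR\,d\nu-R(x)\int LQ\,d\nu.\tag{18}$$
Consider polynomials of degree below $m$ in $L_2(P)$, and let $k$ be the norm of the functional $R\mapsto\int LR\,dP$. By (18), $L-L^*$ has Hilbert–Schmidt norm at most $2k/\sqrt\alpha$. As $L$ is strictly triangular, $\|L\|\le2k/\sqrt\alpha$. Splitting the integral gives
$$k\le1/\delta+P(0<|\theta-x|\le\varepsilon)^{1/2}\|L\|+C/\varepsilon .$$
A small fixed $\varepsilon$ yields $\|L\|\le C/\delta$. By Lemma 3, this bound also holds in $L_2(\tilde\Gamma)$, whose norm we use from here on.

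Since $R(z)=\sum_j(z-x)^j(L^jR)(x)$, we have for $\deg R<m$ and $|z-x|\le c\delta$
$$|R(z)-R(x)-(z-x)R'(x)|\le C\|R\|\,|z-x|^2/\delta^2,\qquad|R'(x)|\le C\|R\|/\delta.\tag{19}$$

We also need the following fact, which holds uniformly for $z\in U$:
$$\lambda_m^\Gamma(z)\ge\tilde\alpha-o_P(1)\quad\Longrightarrow\quad\|\ell_z^\Gamma-\mathbb 1_U\|=o_P(1).\tag{20}$$
To prove it, fix a polynomial $Q$ with $Q(x)=1$ and $\int_{\theta\ne x}Q^2dP\le\varepsilon$. Both $\|Q-\mathbb 1_U\|^2$ and
$$\|Q-\ell_z^\Gamma\|^2=\|Q\|^2-\lambda_m^\Gamma(z)\{2Q(z)-1\}$$
are at most $C\varepsilon+o_P(1)$. The hypothesis of (20) holds at $z=x$, by Lemma 3.

*Step 3: the mass in a small window.* Let $\eta=o(\delta)$ be deterministic, and put $z=x+i\eta$. Define
$$F=\int\frac{d\tilde\Gamma^{[m]}(\theta)}{z-\theta},\qquad\Phi=\pi_m^\Gamma-(a_m^\Gamma)^2F\,\pi_{m-1}^\Gamma ,$$
where $F$ is treated as a constant in the polynomial $\Phi$. The continued fraction for the Stieltjes transform gives $\int\Phi(\theta)(z-\theta)^{-1}d\tilde\Gamma=0$. Combined with (1), this yields
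$$\int K_m^\Gamma(x,\theta)\,\frac{z-x}{z-\theta}\,d\tilde\Gamma(\theta)=1-\frac{\Phi(x)}{\Phi(z)} .$$
Indeed, for fixed $z$ the left side is $1-\text{const}\cdot\Phi(x)$ as a polynomial in $x$, and it vanishes at $x=z$. Taking real parts and using (20),
$$\int_U\frac{\eta^2}{\eta^2+(\theta-x)^2}\,d\tilde\Gamma=\tilde\alpha\operatorname{Re}\Big\{1-\frac{\Phi(x)}{\Phi(z)}\Big\}+o_P(1).\tag{21}$$

The polynomial $\Phi$ is orthogonal to those of degree at most $m-2$. So (18) shows that $L\Phi$ is a multiple of $K_m^\Gamma(x,\cdot)$, plus a polynomial of norm at most $C|\Phi(x)|/\delta$. Evaluating at $x$ gives $\|L\Phi\|\le C\{|\Phi'(x)|+|\Phi(x)|/\delta\}$. Applying (19) to $L\Phi$,
$$\Phi(z)=(1+o_P(1))\,\Phi(x)+(1+o_P(1))\,i\eta\,\Phi'(x).\tag{22}$$

If the tail has law $\mathrm{DP}(M,H)$, then $F$ converges almost surely to the absolutely convergent sum $\sum w_s/(x-\theta_s)$. This limit has a law without atoms. Hence $|v_1-Fv_2|\asymp_P|(v_1,v_2)|$, uniformly over nonzero real vectors $(v_1,v_2)$. Part 3 of Lemma 3 transfers this to the posterior, for vectors that are functions of $\mathbf c^\Gamma$. Therefore
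$$|\Phi(x)/\Phi'(x)|\asymp_P\xi.\tag{23}$$

*Step 4: sufficiency.* In case (A), choose $\eta=o(\delta)$ with $\xi=o_P(\eta)$. By (22) and (23), $\Phi(x)/\Phi(z)\to0$. Then (21) gives $\tilde\Gamma[x-\eta,x+\eta]\to\tilde\alpha$.

By Lemma 4, this window contains an atom $y$ with $\tau(y)=o_P(1)$. By (19), $\lambda_m^\Gamma(y)=(1+o_P(1))\lambda_m^\Gamma(x)$. So $\tilde\Gamma\{y\}\ge\tilde\alpha-o_P(1)$. Every sequence of sample sizes has a subsequence on which this argument applies, so $x$ is recovered.

*Step 5: necessity.* In case (B), formulas (21)–(23) give $\tilde\Gamma[x-\eta,x+\eta]=o_P(1)$ for every $\eta=o(\delta)$.

Suppose nevertheless that $x$ is recovered, by an atom $y\in U$ with $\tilde\Gamma\{y\}\to\tilde\alpha$. By (12) or its reflection, $\lambda_m^\Gamma(z)\ge\tilde\alpha-o_P(1)$ for all $z$ between $x$ and $y$. By (20), $\|K_m^\Gamma(z,\cdot)-K_m^\Gamma(x,\cdot)\|=o_P(1)$ uniformly in such $z$. Hence $R(z)-R(x)=o_P(1)$ there, for every unit $R$ of degree below $m$.

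By the definition of $\delta$, one such $R$ has $R'(x)\ge c/\delta$. Then (19) forces $|y-x|=o_P(\delta)$. So $y$ lies in some window of width $o(\delta)$ with probability tending to one, which is a contradiction. □

*Proof of Theorem 3.* Take $x=0$ and put $P_1=P-\alpha\delta_0$. Let $\lambda_m^{(1)}$ be the value of $\lambda_m(0)$ for $P_1$.

By (1), $a_m(p_m'p_{m-1}-p_mp_{m-1}')=K_m\ge1$ on the diagonal. So $\xi_m\le p_m(0)^2+a_m^2p_{m-1}(0)^2$. By (13), (14) and Theorem 2, recovery follows from
$$p_m(0)^2=o\Big(\sqrt{\lambda_m^{(2)}}\Big).\tag{24}$$
Since $K_m(0,0)=1/(\alpha+\lambda_m^{(1)})$, we also have
$$p_m(0)^2\le(\lambda_m^{(1)}-\lambda_{m+1}^{(1)})/\alpha^2.\tag{25}$$

*Part 1.* Let $d\nu=\theta^2dP$ and $\lambda=\lambda_m^{(2)}$, and let $Q$ be the minimizer in (13). Then $\int QR\,d\nu=\lambda R(0)$ for $\deg R<m$. Taking $R=(Q-Q(z))/(\theta-z)$ gives
$$Q(z)\Psi(z)=\frac\lambda z+\int\frac{Q^2d\nu}{\theta-z},\qquad\Psi(z):=\frac\lambda z+\int\frac{Q\,d\nu}{\theta-z}.$$
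Fix $D>1$ and put $\eta=D\lambda^{1/4}$. For real $|y|\le\eta$, let $z_k=y+ik\eta$ for $k=1,2,3$. Then $|Q(z_k)\Psi(z_k)|\le2\lambda/\eta$. The second divided difference of $\Psi$ at these points is
$$\frac{\lambda}{z_1z_2z_3}+\int\frac{Q\,d\nu}{\prod_k(\theta-z_k)} .$$
Since $\nu[-t,t]=o(t^4)$, we have $\int(\theta^2+\eta^2)^{-3}d\nu=o(\eta^{-2})$. By the Cauchy–Schwarz inequality, the last integral is $o(\sqrt\lambda/\eta)=o(\lambda/\eta^3)$. So $|\Psi(z_k)|\ge c\lambda/\eta$ for some $k$.

As $Q$ has only real zeros, $|Q(y)|\le|Q(z_k)|\le C$, with $C$ independent of $D$. Thus
$$\lambda_m^{(1)}\le\int Q^2dP_1\le\lambda/\eta^2+CP_1[-\eta,\eta]=\sqrt\lambda\,\{D^{-2}+o(1)\}.$$
Since $D$ is arbitrary, (25) gives (24).

*Part 2.* Atoms outside the interval are covered by part 1, so suppose zero is in its interior. Comparison with Legendre polynomials gives $\lambda_m^{(2)}\asymp\delta_m^2\ge cm^{-3}$. Standard Dirichlet-type kernels give polynomials with $Q(0)=1$ and $|Q(\theta)|\le C/(1+m|\theta|)$ on $I$, so $\lambda_m^{(1)}\le C/m$.

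The orthonormal polynomials $p_m^{(1)}$ of $P_1$ are bounded at zero. To see this, note that (16), with a positive Lipschitz multiplier, reduces the claim to a constant density. Multiply $p_m^{(1)}$ by the monic polynomial vanishing at the $k$ atoms of $P_1$. The product has degree $m+k$ and bounded norm. It is orthogonal, for Lebesgue measure on the interval, to all polynomials of degree below $m-k$. It is therefore a bounded combination of $2k+1$ orthonormal Legendre polynomials, and these are bounded at an interior point.

Now (25) gives
$$p_m(0)^2\le(\lambda_m^{(1)})^2\,p_m^{(1)}(0)^2/\alpha^2\le Cm^{-2},$$
which implies (24).

*Sharpness.* Let
$$P=\alpha\delta_0+\sum_{j\ge1}\varepsilon_j^2(\delta_{\varepsilon_j}+\delta_{-\varepsilon_j}),\qquad\alpha=1-2\sum_j\varepsilon_j^2,$$
with $\varepsilon_1$ small and $\varepsilon_{j+1}\le\varepsilon_j/2$. Then $P(0<|\theta|\le t)\le3t^2$. For even $m$, symmetry gives $p_{m-1}(0)=p_m'(0)=0$, so $\chi_m(0)\ge|p_m(0)|/a_m$.

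Take $m=2j$, and consider first the measure with the atoms beyond the $j$th pair moved to zero. It has $m+1$ atoms $\theta_i$, with weights $w_i$ and node polynomial $\Omega_j$. The masses $w_ip_m(\theta_i)^2$ sum to one and are proportional to $1/\{w_i\Omega_j'(\theta_i)^2\}$. As $\varepsilon_j\to0$ with the earlier points fixed, this gives
$$p_m(0)^2\ge(2-o(1))\,\varepsilon_j^2,\qquad a_m^2\le\sum_iw_i\theta_i^2p_m(\theta_i)^2=(1+o(1))\,\varepsilon_j^2 .$$
Choose $\varepsilon_j$ so that $|p_m(0)|/a_m>1$. This ratio is continuous in the first $2m$ moments, so the inequality persists if the later points are small enough. By induction, $\chi_{2j}(0)\ge1$ for all $j$. By Theorem 2, the atom at zero is not recovered. □

## References

Ascolani, F. (2026). "Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures." arXiv:2606.29109.

Ascolani, F., Lijoi, A., Rebaudo, G., and Zanella, G. (2023). "Clustering consistency with Dirichlet process mixtures." *Biometrika*, 110: 551–558.

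Bargmann, V. (1961). "On a Hilbert space of analytic functions and an associated integral transform." *Communications on Pure and Applied Mathematics*, 14: 187–214.

Dumitriu, I. and Edelman, A. (2002). "Matrix models for beta ensembles." *Journal of Mathematical Physics*, 43: 5830–5847.

Ethier, S. N. and Kurtz, T. G. (1994). "Convergence to Fleming–Viot processes in the weak atomic topology." *Stochastic Processes and their Applications*, 54: 1–27.

Ghosal, S., Roy, A., and Tang, Y. (2008). "Posterior consistency of Dirichlet mixtures of beta densities in estimating positive false discovery rates." *IMS Collections*, 1: 105–115.

Howland, J. S. (1987). "Perturbation theory of dense point spectra." *Journal of Functional Analysis*, 74: 52–80.

Jitomirskaya, S. and Last, Y. (1999). "Power-law subordinacy and singular spectra I. Half-line operators." *Acta Mathematica*, 183: 171–189.

Miller, J. W. and Harrison, M. T. (2013). "A simple example of Dirichlet process mixture inconsistency for the number of components." *Advances in Neural Information Processing Systems*, 26.

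Nakano, F., Trinh, H. D., and Trinh, K. D. (2026). "The spectral measures of random Jacobi matrices related to beta ensembles at high temperature and Dirichlet processes." arXiv:2601.13674.

Nguyen, T., Le, D., Bariletto, N., and Ho, N. (2026). "Local latent recovery in infinite Gaussian mixtures: Sharp near-polynomial rates." arXiv:2612.13478.

Nguyen, X. (2013). "Convergence of latent mixing measures in finite and infinite mixture models." *The Annals of Statistics*, 41: 370–400.

Rousseau, J. and Mengersen, K. (2011). "Asymptotic behaviour of the posterior distribution in overfitted mixture models." *Journal of the Royal Statistical Society: Series B*, 73: 689–710.

Simon, B. and Wolff, T. (1986). "Singular continuous spectrum under rank one perturbations and localization for random Hamiltonians." *Communications on Pure and Applied Mathematics*, 39: 75–90.

Suarez, A. J. and Ghosal, S. (2016). "Bayesian clustering of functional data using local features." *Bayesian Analysis*, 11: 71–98.

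Szegő, G. (1975). *Orthogonal Polynomials* (4th ed.). American Mathematical Society.

Tsilevich, N., Vershik, A., and Yor, M. (2001). "An infinite-dimensional analogue of the Lebesgue measure and distinguished properties of the gamma process." *Journal of Functional Analysis*, 185: 274–296.

Vitale, R. A. (1996). "The Wills functional and Gaussian processes." *The Annals of Probability*, 24: 2172–2178.
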